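\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\OO}{O}
\DeclareMathOperator{\trace}{trace}

\title{Phase Retrieval with Semi-algebraic Priors\\ via the QR Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real signal can be recovered from its power spectrum only with the help of a prior. Bendory, Dym, Edidin and Suresh proved that a generic linear translate, or a generic rotation, of any low-dimensional semi-algebraic set is such a prior. Their proof for rotations is an induction through a tower of sphere bundles, which uses Schubert conditions and the irreducibility of Stiefel varieties. We give a short proof of both theorems, with the same bounds. The estimate for rotations follows in a few lines from the elementary estimate for invertible matrices, by uniqueness of the QR decomposition. The proof applies unchanged to the second moment in multi-reference alignment, with or without multiplicities. It also improves the bounds for signals that are sparse in a generic orthonormal basis.
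\end{abstract}

\section{Introduction}

The \emph{phase retrieval problem} asks for a signal $x\in\R^N$ given only its power spectrum, that is, the squared magnitudes of its discrete Fourier coefficients. The problem is central to X-ray crystallography and optical imaging. The power spectrum holds only about $N/2$ independent numbers, so some prior knowledge of $x$ is needed. Linear models, sparse models and ReLU generative models all confine $x$ to a low-dimensional semi-algebraic set.

Bendory, Dym, Edidin and Suresh~\cite{BDES1} showed that every such prior makes the solution unique up to a sign, once the prior is moved by a generic invertible matrix or by a generic rotation. The difficult case is that of rotations. To handle it, they build a rotation one block of rows at a time, and control by simultaneous induction both the solutions of the measurement equations and a locus where the next equation degenerates~\cite[Section 5.4]{BDES1}. The same authors later proved a transversality theorem for arbitrary compact Lie groups~\cite{BDES2}. It recovers their result for invertible matrices, but for rotations it gives weaker phase retrieval bounds~\cite[Corollary 3.3]{BDES2}.

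In this paper, we obtain the original bounds by deducing the difficult case from the easy one. Suppose that a rotation $Q$ sends two signals $x\neq\pm y$ to signals with equal power spectra. Then $x+y$ and $x-y$ are orthogonal. Moreover, $QT$ confuses $x$ and $y$ as well, for every matrix $T$ that has $x+y$ and $x-y$ as eigenvectors. On triangular matrices, in a suitable orthonormal basis, this is a single linear condition. Hence passing from invertible matrices to rotations costs at most one in codimension.

\subsection{Preliminaries and notation}

A set is \emph{semi-algebraic} if it is a finite union of solution sets of finite systems of polynomial equations and inequalities. A map is semi-algebraic if its graph is. Images of semi-algebraic sets under such maps are semi-algebraic, and the dimension of a finite union is the largest dimension of its members. We set $\dim\emptyset=-\infty$.

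Beyond this, we use only the textbook formula for fiber dimensions~\cite[Chapter 4, Corollary 1.6]{vdD}. If $f\colon X\to Y$ is semi-algebraic and $d\geq0$, then $Y_d=\{y\in Y\mid \dim f^{-1}(y)=d\}$ is semi-algebraic and
\begin{equation}\label{eq:fiber}
\dim f^{-1}(Y_d)=\dim Y_d+d.
\end{equation}
Taking the union over $d$ gives
\begin{equation}\label{eq:count}
\dim f(X)\leq\dim X\leq\dim Y+\max_{y\in Y}\dim f^{-1}(y).
\end{equation}
In particular, dimensions add under products, and $\dim X\leq\dim Y$ if $f$ is injective.

A property holds for a \emph{generic} point of $X$ if it holds off a semi-algebraic subset of dimension less than $\dim X$. We write $x\sim y$ when $x=\pm y$, and $A\cdot\M=\{Ax\mid x\in\M\}$. A signal $x$ in a prior set is \emph{determined up to a sign} if every $y$ in that set with the same measurements satisfies $y\sim x$. Otherwise, $x$ is \emph{ambiguous}.

\subsection{Main results}

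We prove the following two statements, which are Theorems 1.1 and 1.2 of~\cite{BDES1}.

\begin{theorem}\label{thm:linear}
Suppose that $\M\subseteq\R^N$ is semi-algebraic and $\dim\M=M$. For a generic $A\in\GL(N)$, the power spectrum determines, up to a sign,
\begin{enumerate}
\item a generic signal in $A\cdot\M$, provided that $N\geq 2M$;
\item every signal in $A\cdot\M$, provided that $N\geq 4M$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rotation}
Suppose that $\M\subseteq\R^N$ is semi-algebraic and $\dim\M=M$. For a generic $A\in\SO(N)$, the power spectrum determines, up to a sign,
\begin{enumerate}
\item a generic signal in $A\cdot\M$, provided that $N\geq 2M+2$;
\item every signal in $A\cdot\M$, provided that $N\geq 4M+2$.
\end{enumerate}
\end{theorem}

For comparison, the bounds for rotations in~\cite[Corollary 3.3]{BDES2} are $N\geq2M+4$ and $N\geq4M+4$.

Several of our ingredients are known. Counting dimensions on an incidence set is the method of~\cite{BCE,DG,BDES1}. We only streamline it, using~\eqref{eq:fiber} where~\cite{BDES1} uses Nash stratifications and Sard's theorem. Measuring the data by the codimension of its level sets is the point of view of~\cite{BDES2}. The passage from $x,y$ to $x\pm y$ is standard in real phase retrieval~\cite{BCE,Edidin}, and it also appears in~\cite{BDES1} and~\cite[Proposition 4.2]{ABDE}. The step that we believe to be new is the QR argument for Proposition~\ref{prop:rotation}, which replaces the whole induction of~\cite{BDES1}.

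\subsection{Applications}

Our first application is~\cite[Corollary 1.3]{BDES1}. It concerns generative models whose last layer is generic.

\begin{corollary}[Neural networks]\label{cor:network}
Let $\M\subseteq\R^n$ be a semi-algebraic set of dimension $M$, such as the image of a network with semi-algebraic activations. For a generic $C\in\R^{N\times n}$, the power spectrum determines, up to a sign, a generic signal in $C\cdot\M$ if $N\geq2M$, and every signal in $C\cdot\M$ if $N\geq4M$.
\end{corollary}

The second concerns $M$-sparse signals, which have at most $M$ non-zero coefficients in a given basis.

\begin{corollary}[Sparse signals]\label{cor:sparse}
Let $M\geq1$. Among the signals that are $M$-sparse in a generic orthonormal basis of $\R^N$, the power spectrum determines, up to a sign, a generic signal if $N\geq2M$, and every signal if $N\geq4M-2$.
\end{corollary}

The corresponding bounds in~\cite[Corollary 1.4]{BDES1} are $2M+2$ and $4M+2$. The bounds above match those of Edidin and Suresh~\cite[Theorem 1.1]{ES} for generic bases that are not required to be orthonormal.

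\subsection{Organization of the paper}

Section~\ref{sec:common} reduces both theorems to an estimate for one pair of signals. Section~\ref{sec:linear} proves the estimate for invertible matrices, and Section~\ref{sec:rotation} transfers it to rotations. Each corollary is proved after the theorem it accompanies. Section~\ref{sec:mra} treats multi-reference alignment, and Section~\ref{sec:future} raises a question for future work.

\section{Ingredients common to both proofs}\label{sec:common}

\subsection{Three properties of the power spectrum}

Write $P(x)=(|\hat x[0]|^2,\ldots,|\hat x[N-1]|^2)$ for the power spectrum, and put $K=\lfloor N/2\rfloor+1$. We use only the following properties of $P$.
\begin{enumerate}
\item[(P1)] Each coordinate of $P$ is a quadratic form on $\R^N$.
\item[(P2)] If $P(x)=P(y)$, then $\|x\|=\|y\|$.
\item[(P3)] Every level set of $P$ has dimension at most $N-K$.
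\end{enumerate}
The first is clear, and the second follows from Parseval's identity. For the third, the coefficients $\hat x[0],\ldots,\hat x[K-1]$ identify $\R^N$ linearly with a product of $K$ factors, each equal to $\R$ or $\CC$. Prescribing the magnitude lowers the dimension of each factor by at least one.

To translate between $K$ and $N$, note that for every integer $m$,
\begin{equation}\label{eq:KN}
K>m\quad\Longleftrightarrow\quad N\geq2m.
\end{equation}

\subsection{Reduction to one pair of signals}

Let $\A$ be $\GL(N)$ or $\SO(N)$. For $x,y\in\R^N$, the matrices that confuse $x$ and $y$ form the set
\[
\A(x,y)=\{A\in\A\mid P(Ax)=P(Ay)\},
\]
which we denote by $\GL(x,y)$ or $\SO(x,y)$, respectively.

\begin{lemma}\label{lem:reduction}
Assume that $\dim\A(x,y)\leq\dim\A-c$ whenever $x\not\sim y$. If $W\subseteq\R^N\times\R^N$ is semi-algebraic, then for a generic $A\in\A$ the set
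\[
W_A=\{(x,y)\in W\mid x\not\sim y,\ P(Ax)=P(Ay)\}
\]
has dimension at most $\dim W-c$.

In particular, let $\M\subseteq\R^N$ be semi-algebraic of dimension $M$. For a generic $A\in\A$, the map $P$ determines, up to a sign, a generic signal in $A\cdot\M$ if $c>M$, and every signal in $A\cdot\M$ if $c>2M$.
\end{lemma}

\begin{proof}
Let $\B=\{(x,y,A)\in W\times\A\mid (x,y)\in W_A\}$. Applying~\eqref{eq:count} to the projection $\B\to W$ gives
\[
\dim\B\leq\dim W+\dim\A-c.
\]
The fibers of the other projection $\B\to\A$ are the sets $W_A$. By~\eqref{eq:fiber}, for each $d\in\{0,\ldots,2N\}$ the matrices with $\dim W_A=d$ form a semi-algebraic set of dimension at most $\dim\B-d$. This is less than $\dim\A$ when $d>\dim W-c$, which proves the first assertion.

Now take $W=\M\times\M$. The ambiguous signals in $A\cdot\M$ are the image of $W_A$ under $(x,y)\mapsto Ax$. For generic $A$, they therefore form a semi-algebraic set of dimension at most $2M-c$. This is less than $M=\dim(A\cdot\M)$ if $c>M$. If $c>2M$ it is negative, and the set is empty.
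\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

\begin{lemma}\label{lem:linear}
If $x\not\sim y$, then $\dim\GL(x,y)\leq N^2-K$.
\end{lemma}

\begin{proof}
Suppose that $x,y$ are linearly dependent, say $y=\lambda x$. Since $x\not\sim y$, we have $x\neq0$ and $|\lambda|\neq1$. Hence $\|Ax\|\neq\|Ay\|$ for every invertible $A$, and $\GL(x,y)$ is empty by (P2).

Otherwise, extend $x,y$ to a basis $x,y,z_3,\ldots,z_N$. The map $A\mapsto(Ax,Ay,Az_3,\ldots,Az_N)$ embeds $\GL(x,y)$ in $E\times\R^{N(N-2)}$, where $E=\{(a,b)\mid P(a)=P(b)\}$. Projecting $E$ to its first factor and using (P3), we get $\dim E\leq 2N-K$. Thus $\dim\GL(x,y)\leq 2N-K+N(N-2)=N^2-K$.
\end{proof}

Lemma~\ref{lem:reduction} therefore applies to $\GL(N)$ with $c=K$. By~\eqref{eq:KN}, the conditions $c>M$ and $c>2M$ read $N\geq2M$ and $N\geq4M$. This proves Theorem~\ref{thm:linear}.\qed

\subsection{Neural networks: Proof of Corollary~\ref{cor:network}}

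Fix one of the two assertions, and let $S\subseteq\R^{N\times n}$ be the set of matrices $C$ for which it fails. Membership in $S$ depends only on the dimensions of $C\cdot\M$ and of its set of ambiguous signals. Both are fiber dimensions of semi-algebraic families, so $S$ is semi-algebraic.

For each $C$ we have $\dim(C\cdot\M)\leq M$, so Theorem~\ref{thm:linear} gives $AC\notin S$ for generic $A\in\GL(N)$. By~\eqref{eq:count}, the set $\{(A,C)\mid AC\in S\}$ has dimension less than $N^2+Nn$. The map $(A,C)\mapsto(A,AC)$ sends it onto $\GL(N)\times S$. Hence $\dim S<Nn$.\qed

\section{Proof of Theorem~\ref{thm:rotation}}\label{sec:rotation}

\begin{proposition}\label{prop:rotation}
If $x\not\sim y$, then $\dim\SO(x,y)\leq\dim\SO(N)-(K-1)$.
\end{proposition}

\begin{proof}
We may assume that $\SO(x,y)$ is non-empty, so that $\|x\|=\|y\|$ by (P2). The vectors $u=x+y$ and $v=x-y$ are then non-zero and orthogonal. By (P1), we can write $P(z)=\beta(z,z)$ with $\beta$ symmetric and bilinear. For every matrix $A$,
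\begin{equation}\label{eq:polar}
P(Ax)-P(Ay)=\beta(Au,Av).
\end{equation}

Fix an orthonormal basis that begins with $u/\|u\|,\,v/\|v\|$. Let $\TT$ be the set of linear maps whose matrix $(t_{ij})$ in this basis is upper triangular, has positive diagonal, and satisfies $t_{12}=0$. Then $\dim\TT=\binom{N+1}{2}-1$, and each $T\in\TT$ satisfies $Tu=t_{11}u$ and $Tv=t_{22}v$. For $Q\in\SO(x,y)$ and $T\in\TT$, equation~\eqref{eq:polar} gives
\[
P(QTx)-P(QTy)=t_{11}t_{22}\,\beta(Qu,Qv)=t_{11}t_{22}\bigl(P(Qx)-P(Qy)\bigr)=0.
\]
So multiplication defines a map
\[
\SO(x,y)\times\TT\longrightarrow\GL(x,y),\qquad (Q,T)\longmapsto QT.
\]
This map is injective, by uniqueness of the QR decomposition. Indeed, if $QT=Q'T'$, then $Q^{-1}Q'=T(T')^{-1}$ is both orthogonal and triangular with positive diagonal, so it is the identity. Lemma~\ref{lem:linear} now yields
\[
\dim\SO(x,y)\leq N^2-K-\dim\TT=\binom N2-(K-1).\qedhere
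\]
\end{proof}

Lemma~\ref{lem:reduction} therefore applies to $\SO(N)$ with $c=K-1$. By~\eqref{eq:KN}, the conditions $c>M$ and $c>2M$ read $N\geq2M+2$ and $N\geq4M+2$. This proves Theorem~\ref{thm:rotation}.\qed

\subsection{Sparse signals: Proof of Corollary~\ref{cor:sparse}}

Let $\M$ be the set of signals that are $M$-sparse in the standard basis. Changing the sign of a basis vector does not affect sparsity, so it suffices to consider $A\cdot\M$ for generic $A\in\SO(N)$. Let $W$ be the set of pairs of \emph{unit} vectors in $\M$, which has dimension $2M-2$. Lemma~\ref{lem:reduction} with $c=K-1$ gives $\dim W_A\leq2M-1-K$.

By (P2) and homogeneity, the ambiguous signals in $A\cdot\M$ are the vectors $tAx$ with $t>0$ and $(x,y)\in W_A$. They form a set of dimension at most $2M-K$, which is less than $M$ if $K>M$. If $K>2M-1$, then $W_A$ is empty and no signal is ambiguous. Now apply~\eqref{eq:KN}.\qed

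\section{Multi-reference alignment}\label{sec:mra}

\subsection{The model}

Let a compact group $G$ act orthogonally on $V=\R^N$. In multi-reference alignment, one observes noisy copies of $g\cdot x$, where $g$ is drawn from the Haar probability measure. After the noise covariance is subtracted, the second moment of the observations is
\begin{equation}\label{eq:moment}
P(x)=\int_G(g\cdot x)(g\cdot x)^T\,dg.
\end{equation}
Decompose $V=\bigoplus_{\ell=1}^R V_\ell^{\oplus m_\ell}$, where the $V_\ell$ are distinct irreducible representations of dimensions $N_\ell$. Following~\cite{BDES2}, in this section we put
\[
K=N-\sum_{\ell=1}^R\bigl(\dim\OO(N_\ell)-\dim\OO(N_\ell-m_\ell)\bigr),
\]
where $\OO(j)$ is the trivial group for $j\leq0$. If $V$ is multiplicity free, meaning that every $m_\ell$ equals one, then the $\ell$-th summand is $N_\ell-1$ and so $K=R$.

\subsection{Recovery from the second moment}

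\begin{theorem}\label{thm:mra}
Suppose that $\M\subseteq V$ is semi-algebraic and $\dim\M=M$.
\begin{enumerate}
\item For a generic $A\in\GL(N)$, the second moment determines, up to a sign, a generic signal in $A\cdot\M$ if $K>M$, and every signal in $A\cdot\M$ if $K>2M$.
\item For a generic $A\in\SO(N)$, the same conclusions hold if $K>M+1$ and $K>2M+1$, respectively.
\end{enumerate}
\end{theorem}

The multiplicity-free case is~\cite[Theorems 5.2 and 5.3]{BDES1}. For general $V$, the first part is in~\cite[Corollary 3.1]{BDES2}. The second part follows from~\cite[Theorem 2.3]{BDES2} when the orbits of $\prod_\ell\OO(N_\ell)$ are connected. Otherwise, that theorem asks for $K>M+2$ and $K>2M+2$. Connectedness fails as soon as some $N_\ell=1$, which happens in phase retrieval, for band-limited functions on the sphere, and in cryo-electron microscopy.

\begin{proof}
Lemma~\ref{lem:reduction}, Lemma~\ref{lem:linear} and Proposition~\ref{prop:rotation} use only (P1)--(P3), so it is enough to check these properties for~\eqref{eq:moment}. Property (P1) is clear. Next, $P(x)$ determines the value of every $G$-invariant quadratic form $q(x)=x^TSx$, because
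\[
q(x)=\int_G q(g\cdot x)\,dg=\trace\bigl(S\,P(x)\bigr).
\]
Taking $q(x)=\|x\|^2$ gives (P2).

In suitable orthonormal coordinates, $x$ is a tuple of matrices $X_\ell\in\R^{N_\ell\times m_\ell}$, and $G$ multiplies each $X_\ell$ on the left by orthogonal matrices. The entries of $X_\ell^TX_\ell$ are invariant quadratic forms. Hence $P(x)$ determines this Gram matrix, and with it the $\OO(N_\ell)$-orbit of $X_\ell$. The stabilizer of $X_\ell$ contains a copy of $\OO(N_\ell-m_\ell)$, so the orbit has dimension at most $\dim\OO(N_\ell)-\dim\OO(N_\ell-m_\ell)$. Summing over $\ell$ gives (P3).
\end{proof}

\begin{remark}
Property (P1) enters the proofs of the theorems only through~\eqref{eq:polar}, and an example from~\cite[Section 2]{BDES2} shows that it cannot be dropped. On $\R^2=\CC$, the map $P(z)=z^4$ satisfies (P2) and (P3) with $K=2$. Yet it is constant on every rotation of the zero-dimensional set $\{\pm1,\pm i\}$. This explains why a bound that is valid for all group actions falls short of Theorem~\ref{thm:rotation}.
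\end{remark}

\section{Future work}\label{sec:future}

Our use of the QR decomposition is purely qualitative, but the decomposition also turns a Gaussian matrix into a Haar-distributed orthogonal matrix. It would be interesting to know whether it can transfer quantitative estimates as well. One goal would be explicit constants, for randomly rotated priors, in the bi-Lipschitz theorems of~\cite{ABDE}.

\begin{thebibliography}{9}

\bibitem{ABDE}
T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin.
The stability of generalized phase retrieval problem over compact groups.
arXiv:2505.04190, 2025.

\bibitem{BCE}
R.~Balan, P.~Casazza, and D.~Edidin.
On signal reconstruction without phase.
\emph{Applied and Computational Harmonic Analysis}, 20(3):345--356, 2006.

\bibitem{BDES1}
T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh.
Phase retrieval with semi-algebraic and ReLU neural network priors.
arXiv:2311.08833, 2023.

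\bibitem{BDES2}
T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh.
A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM.
arXiv:2405.04354, 2024.

\bibitem{vdD}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
London Mathematical Society Lecture Note Series 248. Cambridge University Press, 1998.

\bibitem{DG}
N.~Dym and S.~J.~Gortler.
Low dimensional invariant embeddings for universal geometric learning.
arXiv:2205.02956, 2022.

\bibitem{Edidin}
D.~Edidin.
Projections and phase retrieval.
arXiv:1506.00674, 2015.

\bibitem{ES}
D.~Edidin and A.~Suresh.
The generic crystallographic phase retrieval problem.
arXiv:2307.06835, 2023.

\end{thebibliography}

\end{document}
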